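# A SHORT PROOF OF SECOND-ORDER SUFFICIENT CONDITIONS FOR NONSMOOTH CONSTRAINED MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short direct proof of D. H. Chuong's sufficient condition for strict local minima of order 2. The objective acts between finite dimensional spaces and is differentiable at the reference point, the feasible set is arbitrary, and the second-order approximations of the support functions may be unbounded. The assumptions on the closure and on the recession cone of an approximation are together equivalent to one inequality, which gives quadratic growth by a single estimate. The same inequality yields the Lagrangian form of the condition when the constraints have bounded, asymptotically p-compact approximations.

**Key words:** Strict local minimum, second-order approximation, support function, recession cone, vector optimization.

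**Mathematics Subject Classification:** 49J52, 90C29, 90C46.

## 1. Introduction

A classical way to prove quadratic growth on a feasible set is to compare the objective with a minorant that is stationary at the point in question. Such support functions were used by Hestenes [5] for scalar problems and by Jiménez and Novo [7, 8] for vector problems. When second derivatives do not exist, they can be replaced by sets of bilinear maps, called approximations [2, 9]. Khanh and Tuan [10, 11] treated unbounded approximations by means of their closures and recession cones.

Chuong [3] combined these tools. The main result of that paper, Theorem 4.3, is a sufficient condition for an arbitrary feasible set, and Theorem 5.1 there is its Lagrangian form. The proof in [3], which is the only one known to us, first shows that the multiplier is nonzero and then argues by contradiction. Each stage produces a sequence of bilinear forms, separates the bounded and unbounded cases, and passes to the limit with a different scaling in each. Criteria based on second-order Hadamard derivatives, such as [6, Theorem 2], have short proofs, but they assume the positivity of a second-order difference quotient, which here has to be derived.

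The purpose of this note is to prove the same theorem more simply. Its hypothesis in a direction $v$ says exactly that, for some $c>0$,

$$N(v,v)\ge c\,(1+\|N\|)\quad\text{for every form } N \text{ in the approximation.}$$

The term $c\|N\|$ absorbs the error caused by moving $v$ slightly, however large $N$ is, and the remaining term $c$ gives quadratic growth. No limit of forms is then taken along the minimizing sequence, a single scaling suffices, and the preliminary theorem on the multiplier is not needed. The selection of a limiting critical direction is the classical one [5, 7]. No result from the references is used in the proofs.

Section 2 fixes the notation. Section 3 recalls support functions and proves the inequality above. Section 4 contains the main theorem, and Section 5 treats explicit constraints.

## 2. Preliminaries

Let $X$ and $Y$ be finite dimensional normed spaces and let $D\subset Y$ be a closed convex cone. (In [3], $D$ is also pointed and has nonempty interior. We do not need this.) We study the problem

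$$D-\min f(x),\quad\text{subject to}\quad x\in M,$$

where $M\subset X$ is arbitrary and $f:X\to Y$ is Fréchet differentiable at $\overline x\in M$.

For a subset $K$ of a normed space, $K^+$ is the set of continuous linear functionals that are nonnegative on $K$. The space $B(X,X,W)$ of continuous bilinear maps into a normed space $W$ carries the norm $\|N\|=\sup\{\|N(u,w)\|:\|u\|,\|w\|\le1\}$. We write $t_n\downarrow0$ for a positive sequence tending to $0$. The recession cone of a set $B$ is

$$B_\infty:=\{b:\ \exists\, b_n\in B,\ \exists\, t_n\downarrow0,\ t_nb_n\to b\}.$$

**Definition 2.1.** Let $g:X\to W$ be Fréchet differentiable at $\overline x$ and let $B\subset B(X,X,W)$. The pair $(\nabla g(\overline x),B)$ is a *second-order approximation* of $g$ at $\overline x$ if, for $x$ near $\overline x$, one can choose $N_x\in B$ so that

$$g(x)-g(\overline x)=\nabla g(\overline x)(x-\overline x)+N_x(x-\overline x,x-\overline x)+o(\|x-\overline x\|^2).$$

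**Remark 2.2.** The statements in [3] use the sets $\text{p-cl}\,B$ and $\text{p-}B_\infty$, which are defined like $\operatorname{cl}B$ and $B_\infty$ but with pointwise limits of sequences. They also assume a property called asymptotic p-compactness. If $W$ is finite dimensional, the two sets equal $\operatorname{cl}B$ and $B_\infty$, and the property is automatic. For general $W$ and bounded $B$, the property means that every sequence in $B$ has a subsequence converging pointwise to an element of $B(X,X,W)$. Only these two situations occur below.

**Definition 2.3.** A *critical direction* is a nonzero element of $T(M,\overline x)\cap C(f,\overline x)$, where

$$T(M,\overline x):=\{v:\ \exists\,t_n\downarrow0,\ \exists\,v_n\to v,\ \overline x+t_nv_n\in M\},\qquad C(f,\overline x):=\{v:\ \nabla f(\overline x)v\in-D\}.$$

**Definition 2.4.** The point $\overline x$ is a *strict local minimum of order 2*, written $\overline x\in\operatorname{strl}(2,f,M)$, if there is $\alpha>0$ such that, for all $x\in M\setminus\{\overline x\}$ near $\overline x$, the set $f(x)+D$ misses the open ball with center $f(\overline x)$ and radius $\alpha\|x-\overline x\|^2$.

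In the spirit of the distance scalarization of [4], put

$$\rho(x):=\inf_{d\in D}\|f(x)-f(\overline x)+d\|,\qquad a:=\liminf_{\substack{x\to\overline x\\ x\in M\setminus\{\overline x\}}}\frac{\rho(x)}{\|x-\overline x\|^2},$$

with $a=+\infty$ if $\overline x$ is isolated in $M$. Definition 2.4 says precisely that $a>0$.

## 3. Support functions and a growth inequality

**Definition 3.1.** Let $\lambda\in D^+$ and let $F:X\to\mathbb R$ be differentiable at $\overline x$. The pair $(\lambda,F)$ is a *weak local support* for $f$ at $\overline x$ on $M$ if

$$F(x)\le\lambda f(x)\ \text{ for } x\in M \text{ near }\overline x,\qquad F(\overline x)=\lambda f(\overline x),\qquad\nabla F(\overline x)=0.$$

The next proposition will be applied to an approximation of $F$, with $\ell(N)=N(v,v)$.

**Proposition 3.2.** *Let $B$ be a nonempty subset of a finite dimensional normed space and let $\ell$ be a linear functional on that space. Then $\ell>0$ on $\operatorname{cl}B\cup(B_\infty\setminus\{0\})$ if and only if there is $c>0$ such that*

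$$\ell(b)\ge c\,(1+\|b\|)\quad\text{for all } b\in B.\tag{1}$$

*Proof.* Assume the positivity. The closure $Q$ of $\{b/(1+\|b\|):b\in B\}$ is compact. Write any $q\in Q$ as $\lim s_nb_n$, where $b_n\in B$ and $s_n=1/(1+\|b_n\|)$. Then $s_n=1-\|s_nb_n\|$ tends to $s:=1-\|q\|$. So either $s>0$ and $q/s\in\operatorname{cl}B$, or $s=0$ and $q$ is a unit vector of $B_\infty$. Hence $\ell>0$ on $Q$, and (1) holds with $c=\min_Q\ell$.

Conversely, taking limits in (1) gives $\ell\ge c$ on $\operatorname{cl}B$ and $\ell(b)\ge c\|b\|$ on $B_\infty$. □

**Remark 3.3.** The ingredients of this proposition are standard. The set $Q$ is a model, inside the unit ball, of the cosmic closure of Rockafellar and Wets [13, Chapter 3]. Inequalities of type (1) appear in the theory of well-positioned sets [1, 12].

## 4. Problem with set constraints

By Remark 2.2, the following statement contains [3, Theorem 4.3]. The objects $\lambda$, $F$ and $B$ may all depend on $v$.

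**Theorem 4.1.** *Suppose that for each critical direction $v$ there are a weak local support $(\lambda,F)$ for $f$ at $\overline x$ on $M$ and a second-order approximation $(\nabla F(\overline x),B)$ of $F$ at $\overline x$ such that*

$$N(v,v)>0\quad\text{for all } N\in\operatorname{cl}B\cup(B_\infty\setminus\{0\}).\tag{2}$$

*Then $\overline x\in\operatorname{strl}(2,f,M)$.*

*Proof.* We must show that $a>0$, so we may assume $a<\infty$. By compactness of the unit sphere, choose $x_n=\overline x+t_nv_n\in M$ with $t_n\downarrow0$, $\|v_n\|=1$, $v_n\to v$ and $\rho(x_n)/t_n^2\to a$. Since $D$ is a closed cone and

$$\operatorname{dist}(\nabla f(\overline x)v,-D)=\lim\rho(x_n)/t_n=0,$$

the direction $v$ is critical. Take $\lambda,F,B$ for this $v$, and take $c>0$ from Proposition 3.2 with $\ell(N)=N(v,v)$. As soon as $\|v_n-v\|\le c/2$, every $N\in B$ satisfies

$$N(v_n,v_n)\ \ge\ N(v,v)-2\|N\|\,\|v_n-v\|\ \ge\ c(1+\|N\|)-c\|N\|\ =\ c.\tag{3}$$

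By Definitions 2.1 and 3.1, it follows that for large $n$ and all $d\in D$,

$$c\,t_n^2+o(t_n^2)\ \le\ F(x_n)-F(\overline x)\ \le\ \lambda\big(f(x_n)-f(\overline x)+d\big)\ \le\ \|\lambda\|\,\|f(x_n)-f(\overline x)+d\|.$$

Take the infimum over $d$, divide by $t_n^2$ and let $n\to\infty$. This gives $c\le\|\lambda\|a$, so $a>0$. □

**Remark 4.2.** The fact that $\lambda\ne0$, established beforehand in [3], is here a by-product of the last line. The proof also bounds the growth constant. Suppose $a<\infty$, let $v,\lambda,B$ be as in the proof, and put $m=\inf_{N\in B}N(v,v)\ge c$. Since $\|N\|\le N(v,v)/c$, the first inequality in (3) gives $N(v_n,v_n)\ge(1-2\|v_n-v\|/c)\,m$ for large $n$. Using this in place of (3), we obtain

$$a\ge m/\|\lambda\|.$$

Equality holds for $X=Y=M=\mathbb R$, $D=\mathbb R_+$, $\overline x=0$, $f(x)=F(x)=x^2$, $\lambda=1$ and $B=\{(u,w)\mapsto uw\}$.

The following examples show that any proof has to use both parts of (2).

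**Example 4.3.** Let $Y=\mathbb R$, $D=\mathbb R_+$, $\overline x=0$, $\lambda=1$ and $F=f$.

1. Take $X=M=\mathbb R$, $f(x)=x^4$ and $B=\{(u,w)\mapsto ruw:\ 0<r\le1\}$. Then $B_\infty=\{0\}$, and for $v\neq0$ condition (2) fails only at the zero form, which lies in $\operatorname{cl}B$. Here $a=0$. In particular, the zero form may be removed in (2) only from the recession cone.

2. Take $X=\mathbb R^2$, $M=\{(s,s^{3/2}):s\ge0\}$ and $f(x)=x_1^2-|x_2|^{4/3}$. The forms $N_r(u,w)=u_1w_1-ru_2w_2$ with $r\ge0$ make up a closed set $B$. It gives a second-order approximation, as one sees by taking $r=|x_2|^{-2/3}$ when $x_2\ne0$ and $r=0$ otherwise. The critical directions are $v=(s,0)$ with $s>0$, and $N_r(v,v)=s^2>0$. However, every $N\in B_\infty$ has $N(v,v)=0$. Since $f=0$ on $M$, again $a=0$.

## 5. Problem with equality-inequality constraints

Consider Banach spaces $V$ and $Z$, maps $g:X\to V$ and $h:X\to Z$ that are differentiable at $\overline x$, and arbitrary sets $S\subset X$ and $K\subset V$. The feasible set is now $M\cap S$, where

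$$M:=\{x:\ g(x)\in-K,\ h(x)=0\},$$

and $\overline x\in M\cap S$. Put

$$C(M,\overline x):=\{v:\ \nabla g(\overline x)v\in\operatorname{cl}\operatorname{cone}(-K-g(\overline x)),\ \nabla h(\overline x)v=0\}.$$

**Theorem 5.1.** *Let $(\nabla f(\overline x),B_f)$, $(\nabla g(\overline x),B_g)$ and $(\nabla h(\overline x),B_h)$ be second-order approximations of $f,g,h$ at $\overline x$, with $B_g$ and $B_h$ bounded and asymptotically p-compact. Suppose that for each nonzero $v\in C(M,\overline x)\cap T(S,\overline x)\cap C(f,\overline x)$ there is $(\lambda,\beta,\gamma)\in D^+\times K^+\times Z^*$ such that*

*(i) $\beta g(\overline x)=0$;*

*(ii) $\lambda\nabla f(\overline x)+\beta\nabla g(\overline x)+\gamma\nabla h(\overline x)=0$;*

*(iii) $(\lambda N+\beta G+\gamma H)(v,v)>0$ for all $N\in\operatorname{cl}B_f$, $G\in\text{p-cl}\,B_g$ and $H\in\text{p-cl}\,B_h$;*

*(iv) $\lambda N(v,v)>0$ for all $N\in(B_f)_\infty\setminus\{0\}$.*

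*Then $\overline x\in\operatorname{strl}(2,f,M\cap S)$.*

*Proof.* Let $v$ be a critical direction for $M\cap S$. Then $v\in T(S,\overline x)$. The difference quotients of $g$ and $h$ along feasible points $\overline x+t_nv_n$, with $t_n\downarrow0$ and $v_n\to v$, show that $v\in C(M,\overline x)$. Take the multipliers for $v$ and put

$$F=\lambda f+\beta g+\gamma h,\qquad R=\beta B_g+\gamma B_h .$$

On $M$ we have $\beta g\le0$ and $h=0$. Together with (i) and (ii), this makes $(\lambda,F)$ a weak local support on $M\cap S$. Adding the three expansions shows that $(0,\lambda B_f+R)$ is a second-order approximation of $F$.

The set $R$ is bounded, so $(B_f\times R)_\infty\subset(B_f)_\infty\times\{0\}$. By passing to pointwise convergent subsequences in $B_g$ and $B_h$, we can write each element of $\operatorname{cl}R$ as $\beta G+\gamma H$ with $G\in\text{p-cl}\,B_g$ and $H\in\text{p-cl}\,B_h$. Thus (iii) and (iv) allow us to apply Proposition 3.2 to $B_f\times R$, with the sum norm and $\ell(N,P)=(\lambda N+P)(v,v)$. We obtain $c>0$ such that, for all $N\in B_f$ and $P\in R$,

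$$(\lambda N+P)(v,v)\ \ge\ c\,(1+\|N\|+\|P\|)\ \ge\ \frac{c}{1+\|\lambda\|}\,\big(1+\|\lambda N+P\|\big).$$

By the converse part of Proposition 3.2, the set $\lambda B_f+R$ satisfies (2), and Theorem 4.1 applies. □

**Remark 5.2.** This contains [3, Theorem 5.1], where $B_f$ is also assumed bounded. The argument there relies on formulas for the closure and the recession cone of $\lambda B_f+\beta B_g+\gamma B_h$. They are not needed here, because inequality (1) passes directly to this linear image of $B_f\times R$. Taking $g=h=0$, $K=\{0\}$ and $B_g=B_h=\{0\}$ gives [3, Corollary 4.5] for the feasible set $S$.
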